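\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,sectsty,hyperref}
\allsectionsfont{\sffamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\paraheader}[1]{\smallskip\noindent{\sffamily\bfseries #1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\AP}{\mathsf{AP}_0}
\newcommand{\AX}{\mathsf{AE}_0}
\newcommand{\fmax}{f_{\max}}
\newcommand{\I}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\defeq}{\triangleq}

\title{\bf\sffamily Undercutting the Manager: Tight Market Share Bounds
for an Auction-Managed AMM under Linear Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The auction-managed automated market maker (am-AMM) attracts more liquidity than any
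fixed-fee pool when each has the market to itself. We determine how much of the market it
can hold when other pools operate beside it. In our model, price impact is linear, pools are
correctly priced when an order arrives, orders are inelastic and optimally routed, and
liquidity enters freely. Let $\delta$ be the fraction of a passive pool's costs that the
am-AMM saves by recapturing arbitrage. In a stationary market, an am-AMM whose fee is below
its cap holds at most a share $2\sqrt\delta/(1+\sqrt\delta)$ of liquidity, for every
distribution of order sizes. This bound is attained. With Poisson blocks of mean spacing
$\Delta t$, the largest share is of order $\Delta t^{1/4}$. When order size varies
predictably, costs do not depend on the fee, and the cap is high, pools that copy the
manager's fee at a discount eliminate the am-AMM exactly when $\delta\le 1/4$. Finally, with
such costs, the best fee-dependent rent fixed in the contract raises the guaranteed share by
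only $\Theta(1/\log B)$, where $B$ is the range of competitive fees it must serve.
\end{abstract}

\section{Introduction}

Anyone can deploy an automated market maker (AMM), and routers divide each order among the
pools that exist. A new design must therefore retain its liquidity providers (LPs) while
rival pools trade the same pair. The auction-managed AMM (am-AMM) of \citet{amamm} leases a
pool to a manager, who chooses the swap fee, keeps the fee income, and recaptures part of
the loss to arbitrage. Its main theorem says that the design supports more liquidity in
equilibrium than a fixed-fee AMM (ff-AMM) with any fee. That theorem compares two
economies, each with one pool.

In this paper, we ask how far the conclusion extends to one economy containing both. One
might expect the am-AMM to take the whole market, because it can match any rival's fee at
lower cost. We show that the manager's freedom to choose the fee prevents this. We keep the
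payoffs and timing of \citet{amamm}, and add optimal routing among correctly priced pools
with linear price impact. Write $\delta$ for the am-AMM's proportional cost advantage. For
inelastic orders, our results are as follows.

\begin{enumerate}
\item In a stationary market, if the manager breaks even and its fee is below the cap, then
  entry of ordinary ff-AMMs limits its share of liquidity to
  \[
    s^*(\delta)\defeq\frac{2\sqrt\delta}{1+\sqrt\delta}.
  \]
  The bound holds for all order size distributions and is attained
  (Theorem~\ref{th:share}). With the arbitrage costs of Poisson blocks, the largest share
  vanishes like the fourth root of the block time, and we find the leading constant
  (Corollary~\ref{cor:fast}).
\item A changing market should favor a manager who can adapt. However, the manager's fee is
  public, and a rival contract can charge a fixed fraction of it. Suppose that order size
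  varies and is known to the manager, costs do not depend on the fee, and the cap is high.
  Then every positive bid loses money if $\delta\le1/4$, and otherwise the equilibrium share
  is $2-1/\sqrt\delta$ (Theorem~\ref{th:peg}).
\item A designer could forbid some fees or charge extra rent for high ones. Suppose that
  costs do not depend on the fee, and that one such rule must serve markets whose
  competitive fees span a factor $B$. The best share it can guarantee is
  $s^*(\delta)+\Theta(1/\log B)$ as $B\to\infty$ (Theorem~\ref{th:tax}).
\end{enumerate}

The reason for the first bound is that a manager with share $s$ moves the market price when
it changes its fee. Once liquidity is in place, it sets a fee higher than a small pool would
choose, by a fraction of order $s$. A small pool that undercuts it then earns more per
dollar, by a fraction of order $s^2$. The am-AMM survives only if its cost advantage covers
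this gap.

The restrictions matter. An am-AMM held at a low cap is effectively committed to its fee,
and our bound does not apply to it. If rivals' stale prices affect routing, the am-AMM has a
second advantage. For that case we prove only a weaker bound, which tends to $5/6$ as
$\delta\to0$ (Proposition~\ref{pr:stale}).

\paraheader{Related literature.}
Our arbitrage costs come from \citet{lvr}, \citet{mmr}, and \citet{amamm}. The closest work
on competing pools is \citet{fw}. They route an order across balanced pools of given sizes,
as we do, and prove that a fee equilibrium exists. They also observe numerically that larger
pools charge more and earn less per dollar. \citet{fkw} let liquidity move between pools
with equal fees, and note that without loyal users the pool with the lower protocol charge
takes everything. \citet{bhs} study dynamic fee competition with fixed depths.
\citet{cbmn} study entry into a single pool that competes with a centralized exchange. We
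know of no earlier bound on the share of a managed pool facing free entry.

Several of the underlying ideas are classical. Outsiders benefit from a dominant firm's high
price in \citet{stigler} and \citet{djgw}. \citet{glosten} judges an exchange by whether it
invites entry. \citet{bm} show that algorithms which react to a rival's price raise that
price, and the free riding in Theorem~\ref{th:peg} resembles that of \citet{gs}. Distorting
a manager's pay in order to change its pricing is strategic delegation \citep{fj}. Our
contributions are the sharp distribution-free bound, the threshold $1/4$, and the matching
bounds for fee-dependent rents.

\section{Market Design}

\paraheader{Managed pool.}
Pool $0$ is an am-AMM. Its manager pays rent $R$ to its LPs, chooses a fee $f\in[0,\fmax]$,
and keeps all fees paid to the pool.

\paraheader{Passive pools.}
There are finitely many other pools, none of which has a manager. A \emph{fixed-fee pool}
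charges a constant $g\in[0,\fmax]$. A \emph{pegged pool} reads the manager's fee and charges
$\theta f$, for a constant $\theta\in(0,1]$. LPs can always open fixed-fee pools. They can
open pegged pools only where we say so.

\paraheader{Routing.}
To first order, a trade of value $y$ moves the log price of a constant product pool of value
$V$ by $4y/V$. Like \citet{nt}, we take price impact to be exactly linear, and we call $V/4$
the \emph{depth}. Pool $i$ has depth $\ell_i$ and fee $f_i$. Except in
Section~\ref{sec:stale}, all pools are at the fundamental price when an order arrives. The
cheapest execution equalizes marginal prices, so if the last unit trades at a premium $p$
over the fundamental price, pool $i$ fills $\ell_i(p-f_i)^+$. The total depth is
$\ell\defeq\sum_i\ell_i$, and the am-AMM's \emph{share} is $s\defeq\ell_0/\ell$.

\paraheader{Timing.}
The rent is set first. LPs then allocate liquidity. Finally, the manager observes market
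conditions and chooses the fee, taking liquidity as given, as it does in \citet{amamm}.

\section{Theory}

\paraheader{Noise traders.}
Market conditions are described by a state $\omega$ in a finite set. Every state has
probability at least $\pi_{\min}>0$. The market is \emph{stationary} if there is one state.

\begin{assumption}[Demand]\label{as:demand}
Orders arrive at rate $4\lambda$. An order demands $Q\,D(p)$ at premium $p$. The size $Q>0$
is random, has finite mean, and may depend on $\omega$. The function
$D:(0,\infty)\to(0,\infty)$ is continuous and nonincreasing, and $p^\varepsilon D(p)$ is
nondecreasing for some $\varepsilon\ge0$.
\end{assumption}

Thus $\varepsilon$ bounds the elasticity. Orders are \emph{inelastic} if $D\equiv1$ and
$\varepsilon=0$. The clearing premium is the unique solution of
\begin{equation}\label{eq:clear}
  \sum_i \ell_i\,(p-f_i)^+=Q\,D(p).
\end{equation}
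Pool $i$ earns fees at rate $\lambda\E[f_i(p-f_i)^+]$ per dollar of pool value. For a pool
that operates alone, volume per dollar is nonincreasing in the fee, and falls strictly from
$\infty$ to $0$ as liquidity grows. These are the properties of demand on which the
comparison of \citet{amamm} rests.

\paraheader{Arbitrage costs.}
We use the notation of \citet{amamm}.

\begin{assumption}[Costs]\label{as:cost}
Capital costs $r>0$ per dollar per unit time. At fee $f$, outside arbitrageurs take $\AP(f)$
per dollar per unit time from a passive pool, and $\AX(f)$ from the managed pool. Both
functions are continuous and nonincreasing, and $0\le\AX\le\AP$.
\end{assumption}

\begin{example}[Flat costs]
$r+\AP\equiv c$ and $r+\AX\equiv(1-\delta)c$, where $0<\delta<1$.
\end{example}

\begin{example}[Poisson costs]
For volatility $\sigma$ and Poisson blocks of mean spacing $\Delta t$, \citet{mmr} and
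\citet{amamm} give
\[
  \AP(f)=\frac{A\cosh(f/2)}{1+f/b},\qquad \AX(f)=A\cosh(f/2)\,e^{-f/b},
\]
where $b\defeq\sigma\sqrt{\Delta t/2}$ and $A\defeq\sigma^2/(8-\sigma^2\Delta t)$. We take
$b\le1$ and $\fmax\le1$, so that Assumption~\ref{as:cost} holds.
\end{example}

\paraheader{Equilibrium.}
LPs join the managed pool until its value $V$ satisfies $R=(\AP(0)+r)V$. The manager
receives fees and arbitrage income $(\AP(0)-\AX(f))V$. After rent, its profit per dollar is
therefore its fee revenue less $r+\AX(f)$.

An \emph{outcome} consists of a depth $\ell_0>0$, a collection of passive pools, and a fee
$f=f(\omega)$ for each state. Let $p_\phi$ solve \eqref{eq:clear} when the manager charges
$\phi$ and pegged pools follow, and write $p=p_f$. The outcome is \emph{viable} if:
\begin{itemize}
\item[(E1)] In each state, $f$ maximizes
  $\lambda\phi\,\E[(p_\phi-\phi)^+\mid\omega]-\AX(\phi)$ over $\phi\in[0,\fmax]$.
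\item[(E2)] Every available passive fee rule $g$ satisfies
  $\lambda\E[g(p-g)^+]\le r+\E[\AP(g)]$, with equality for the pools that are present.
\item[(E3)] The manager breaks even: $\lambda\E[f(p-f)^+]\ge r+\E[\AX(f)]$.
\end{itemize}
It is an \emph{equilibrium} if (E3) holds with equality. Our upper bounds need only
viability, so they do not depend on how competitive the auction is.

\subsection{Market Share of the Managed Pool}

The manager controls its own quote and part of each pegged quote. We measure its influence
on the price by
\[
  \mu\defeq\frac{\ell_0+\sum_{j\text{ pegged}}\theta_j\ell_j}{(1+\varepsilon)\,\ell}
  \ \ge\ \frac{s}{1+\varepsilon}.
\]
In a given state, let $m\defeq\E[(p-f)^+\mid\omega]$ and $w\defeq\PR(p>f\mid\omega)$. Proofs
for this section are in Appendix~\ref{app:proofs}.

\begin{lemma}[Manager's markup]\label{lem:markup}
For $0<t\le\fmax-f$, every order with $p>f$ satisfies
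\begin{equation}\label{eq:pass}
  (p_{f+t}-f-t)^+\ge p-f-(1-\mu)t.
\end{equation}
If (E1) holds and $f<\fmax$, then $m\le(1-\mu)wf$.
\end{lemma}

\begin{theorem}[Share bound]\label{th:share}
Suppose that the market is stationary, or that pegged pools are available. Every viable
outcome with $f<\fmax$ in all states satisfies
\[
  s\le(1+\varepsilon)\,\frac{2\sqrt\delta}{1+\sqrt\delta},
  \qquad\text{where}\qquad
  \delta\defeq1-\frac{r+\E[\AX(f)]}{r+\E[\AP(f/2)]}.
\]
Conversely, take a stationary market with inelastic orders of one size, flat costs, and
$\fmax>2\sqrt{c/\lambda}$. It has an equilibrium with $f<\fmax$ and $s=s^*(\delta)$.
\end{theorem}

With flat costs the two meanings of $\delta$ agree. For inelastic orders, a cost advantage
of $1\%$ supports at most $2/11$ of the market, and holding half of it requires
$\delta\ge1/9$. The theorem allows $\AX\equiv0$, so it also covers a manager who recaptures
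all arbitrage. The next lemma gives conditions under which the hypothesis on the cap is
automatic.

\begin{lemma}[A high cap does not bind]\label{lem:cap}
Take a stationary market with inelastic orders, $\E[Q^2]<\infty$, and $r+\AP(0)\le c$. There
is a constant $F$, depending only on $\lambda$, $r$, $c$, and the law of $Q$, such that if
$\fmax>F$ then every viable outcome has $f\le F$.
\end{lemma}

Faster blocks reduce the arbitrage that the am-AMM can save. Its share then vanishes, even
though it beats every ff-AMM in isolation at every block time.

\begin{corollary}[Fast blocks]\label{cor:fast}
Take a stationary market with inelastic orders and Poisson costs. Let
$f_\circ\defeq\sqrt{r/\lambda}$, and assume $\fmax>2f_\circ$. As $\Delta t\to0$, the
supremum of $s$ over all laws of $Q$ and all viable outcomes with $f<\fmax$ is
\[
  (1+o(1))\left(\frac{\sigma^3\sqrt{\Delta t/2}}{2rf_\circ}\right)^{1/2}.
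\]
Equilibria with one order size attain this expression.
\end{corollary}

The convergence is slow. The proof shows that $f\ge f_\circ$, which bounds $\delta$ in terms
of primitives. For $\sigma=5\%$ daily, $r=5\%$ annually, and $f_\circ=30$ basis points,
Theorem~\ref{th:share} gives $s<74\%$ with 12-second blocks and $s<45\%$ with
250-millisecond blocks.

\subsection{Pegged Pools in a Changing Market}

A pegged pool obtains the manager's knowledge of demand for free. It also follows the
manager's fee upward, which encourages a larger markup and makes undercutting more
profitable.

\begin{theorem}[Elimination threshold]\label{th:peg}
Suppose that orders are inelastic, $Q$ is a nonconstant function of $\omega$, and pegged
pools are available.
\begin{enumerate}
\item Take flat costs and $\fmax>2\sqrt{c/(\lambda\pi_{\min})}$. For every rent $R>0$, some
  outcome satisfies (E1) and (E2). If $\delta\le1/4$, the manager loses money in every such
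  outcome. If $\delta>1/4$, an equilibrium exists, and every equilibrium has
  $s=2-1/\sqrt\delta$.
\item Take Poisson costs and $\fmax>2\sqrt{r/(\lambda\pi_{\min})}$. For all sufficiently
  small $\Delta t$, no outcome is viable.
\end{enumerate}
\end{theorem}

In the first part, the variation in $Q$ may be arbitrarily small. An am-AMM whose costs are
a quarter below those of all its rivals then attracts no bid, and hence no liquidity.

\subsection{Fee-Dependent Rents}

We next ask whether the contract can correct the markup. A charge based on revenue is hard
to enforce, since a manager who trades for free can resell the pool's liquidity through
another contract. The posted fee is observable, however. A \emph{schedule} is any function
$T:[0,\fmax]\to[0,\infty]$ that is finite somewhere. A manager who posts $\phi$ pays its LPs
an extra $T(\phi)$ per dollar per unit time, and $T(\phi)=\infty$ forbids that fee. Caps,
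floors, and fee tiers are special cases. The objective in (E1) is reduced by $T(\phi)$.
Condition (E3) is unchanged, because the payment is part of the total rent that LPs require.

Take flat costs. Let $M_x$ be the stationary market with inelastic orders of one size and
$\lambda=c/x^2$. Fixed-fee pools that are present in $M_x$ charge $x$, which we call its
\emph{competitive fee}. A schedule \emph{guarantees} share $s$ on $[x_0,Bx_0]$ if, for each
$x$ in this interval, $M_x$ has a viable outcome with share at least $s$.

\begin{theorem}[Limits of fee-dependent rents]\label{th:tax}
Take flat costs, and let $\kappa\defeq(1+\sqrt\delta)/(1-\sqrt\delta)$. Suppose $B>\kappa$
and $\fmax\ge2Bx_0>0$. The supremum $s_B$ of the shares that schedules guarantee on
$[x_0,Bx_0]$ satisfies
\[
  \frac{1}{\kappa\,(3+\log B)}\ \le\ s_B-s^*(\delta)\ \le\
  \frac{1}{(1-\delta)\log(B/\kappa)}.
\]
The lower bound is achieved, in equilibrium, by a schedule that is logarithmic in the fee.
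\end{theorem}

The ratio of the two bounds tends to one as $\delta\to0$ and $B\to\infty$. For fixed
$\delta$, the unmodified am-AMM is asymptotically optimal among all schedules as
$B\to\infty$. To hold a larger share, a schedule must collect a fixed fraction of revenue
for each doubling of the fee. Over a wide range, these charges exceed the revenue.

\section{A Structural Model for Stale Quotes}\label{sec:stale}

A manager can correct its pool's price in every block, whereas arbitrageurs leave a
fixed-fee pool mispriced by up to its fee. In this section, we let routers respond to that
mispricing. The market is stationary and orders are inelastic.

\paraheader{Mispricing dynamics.}
Let $X_1,X_2,\ldots$ be the changes in the fundamental log price between blocks. We assume
only that they are independent and symmetric. After arbitrage in block $n$, a pool with fee
$g$ has mispricing
\[
  z_n(g)=\max\bigl\{-g,\ \min\{g,\ z_{n-1}(g)+X_n\}\bigr\},\qquad z_0(g)=0.
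\]
The managed pool has none. As in \citet{mmr}, these dynamics omit the effect of earlier
noise trades.

\paraheader{Effective spreads.}
An order's block $n$, direction, and size are independent of prices. It faces an effective
spread $a_g=g-z_n(g)$ if it buys, and $a_g=g+z_n(g)$ if it sells. We replace each passive
fee $g$ by $a_g$ in \eqref{eq:clear}, and replace the revenue in (E2) by
$\lambda\E[a_g(p-a_g)^+]$. The manager still chooses a single fee.

\begin{proposition}\label{pr:stale}
In this model, every viable outcome with $f<\fmax$ satisfies
\[
  s\le\frac{5+3\delta'}{6+2\delta'}<1,
  \qquad\text{where}\qquad
  \delta'\defeq1-\frac{r+\AX(f)}{r+\AP(f/4)}.
\]
\end{proposition}

\begin{proof}
Inequality \eqref{eq:pass} holds for each realization of the spreads, with $\mu=s$. The
proof of Lemma~\ref{lem:markup} therefore gives $m\le(1-s)wf$. By (E3), $m>0$, so $s<1$.

Consider an entrant with fee $f/4$ and spread $a\in[0,f/2]$. It satisfies
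\[
  a(p-a)^+\ge a\,(p-f)^+ + a(f-a)\,\I{p>f}.
\]
Condition on the order's block, direction, and size. Each $z_n(g)$ is an odd, nondecreasing
function of $(X_1,\ldots,X_n)$. Hence $a$ has conditional mean $f/4$, and
$a(f-a)\ge af/2$ has conditional mean at least $f^2/8$. The premium $p$ is nondecreasing in
the spreads, and $a(f-a)$ is nondecreasing on $[0,f/2]$. Thus $a$, $a(f-a)$, and $p$ are
monotone in the $X_k$, all in the same direction. Two such functions of independent random
variables have nonnegative covariance \citep{epw}. Applying this to both products, and then
removing the conditioning, gives
\[
  \E[a(p-a)^+]\ge\frac{fm}{4}+\frac{f^2w}{8}
  \ge fm\left(\frac14+\frac1{8(1-s)}\right).
\]
By (E2) and (E3), the last factor is at most $1/(1-\delta')$. Rearranging gives the bound.
\end{proof}

\paraheader{Discussion.}
We have not shown that this bound is tight. We also do not expect the share to vanish with
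the block time in this model, because mispricing remains comparable to the fee however fast
the blocks are.

\section{Discussion}

\paraheader{Implications.}
The am-AMM sells two rights together. In our model, the right to arbitrage lowers the pool's
costs, while the right to reset the fee limits its share. To separate them, take the market
that attains Theorem~\ref{th:share}, and let the bid commit the manager to
$f=\sqrt{(1-\delta)c/\lambda}$ before liquidity moves. With $\ell=\ell_0=Q/f$, the premium is
$2f$ and the manager breaks even. An entrant earns at most $(1-\delta)c<c$, so the managed
pool holds the entire market for every $\delta>0$. This avoids Theorem~\ref{th:tax} because
the commitment is tailored to the market. It gives up any adaptation of the fee between
movements of liquidity.

\paraheader{Limitations.}
We consider pure strategies, linear price impact, and costless routing. Following
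\citet{amamm}, we omit income from price impact and back-running. We evaluate a pegged
pool's arbitrage loss state by state, which ignores attacks in which the manager briefly
lowers the fee to expose its followers. The factor $1+\varepsilon$ in
Theorem~\ref{th:share} is not claimed to be tight for $\varepsilon>0$. Our results concern
market share, and do not show that traders are worse off when an am-AMM is present.

\paraheader{Future work.}
The sharp share with stale quotes remains open. So does the best schedule when it may be
chosen in the bid and market conditions change during the lease.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[\bf\sffamily Proof of Lemma~\ref{lem:markup}]
We may assume that the right side of \eqref{eq:pass} is positive, so that
$p'\defeq p+\mu t>f+t$. Raise the fee to $f+t$ and the premium to $p'$. The managed pool's
fill changes by $\ell_0(\mu-1)t$. A pegged pool's fill changes by $\ell_j(\mu-\theta_j)t$,
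since it trades both before and after. A fixed-fee pool's fill rises by at most
$\ell_i\mu t$. By the definition of $\mu$, total supply changes by at most
$-\varepsilon\mu\ell t$. On the demand side, \eqref{eq:clear} gives $QD(p)\le\ell p$, so
\[
  QD(p')\ge QD(p)(1+\mu t/p)^{-\varepsilon}\ge QD(p)(1-\varepsilon\mu t/p)
  \ge QD(p)-\varepsilon\mu\ell t.
\]
Supply at $p'$ is therefore at most demand. Hence $p_{f+t}\ge p'$, which proves
\eqref{eq:pass}.

Since $\AX$ is nonincreasing, (E1) implies that raising the fee does not raise revenue. By
\eqref{eq:pass}, $(f+t)\bigl(m-(1-\mu)wt\bigr)\le fm$, that is, $m\le(1-\mu)w(f+t)$. Let
$t\downarrow0$.
\end{proof}

Our stationary examples share one construction.

\begin{lemma}[Two-pool outcomes]\label{lem:two}
Take a stationary market with inelastic orders of one size. Let $0<f,g<p\le\fmax$ and
$0<s<1$. There is an outcome with share $s$, manager's fee $f$, one passive pool with fee
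$g$, and premium $p$, in which
\begin{equation}\label{eq:resid}
  (p_\phi-\phi)^+\le\bigl(p-f-(1-s)(\phi-f)\bigr)^+\quad\text{for all }\phi.
\end{equation}
It is an equilibrium if $\AX$ is convex and differentiable and
\begin{itemize}
\item[(a)] $\lambda h(p-h)\le r+\AP(h)$ for all $h\in[0,\fmax]$, with equality at $h=g$;
\item[(b)] $\lambda f(p-f)=r+\AX(f)$;
\item[(c)] $\lambda\bigl(p-(2-s)f\bigr)=\AX'(f)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\ell$ so that $Q/\ell=p-sf-(1-s)g$. By \eqref{eq:clear},
$Q/\ell\ge p_\phi-s\phi-(1-s)g$. Thus $p_\phi\le p+s(\phi-f)$, which gives \eqref{eq:resid}.
Conditions (a) and (b) give (E2) and equality in (E3).

The manager's objective equals $r>0$ at $f$, and is at most $0$ wherever $p_\phi\le\phi$.
Elsewhere it is at most $\lambda\phi\bigl(p-f-(1-s)(\phi-f)\bigr)-\AX(\phi)$. This concave
function equals $r$ at $f$ and, by (c), is maximized there. So (E1) holds.
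\end{proof}

\begin{proof}[\bf\sffamily Proof of Theorem~\ref{th:share}]
By (E3), $m>0$ in some state, so Lemma~\ref{lem:markup} gives $\mu<1$. Put
$\theta\defeq1-\mu/2$, and consider an entrant that charges $\theta f$. This is a fixed-fee
pool if the market is stationary, and a pegged pool otherwise. Since
$(p-\theta f)^+\ge(p-f)^++(1-\theta)f\,\I{p>f}$, Lemma~\ref{lem:markup} gives, in each
state,
\[
  \E[\theta f(p-\theta f)^+\mid\omega]\ge\theta f\Bigl(m+\frac{\mu}{2}wf\Bigr)
  \ge\frac{(1-\mu/2)^2}{1-\mu}\,fm.
\]
Average over states, apply (E2) on the left and (E3) on the right, and use the identity
$(1-\mu)/(1-\mu/2)^2=1-\bigl(\mu/(2-\mu)\bigr)^2$. This yields
\begin{equation}\label{eq:key}
  \Bigl(\frac{\mu}{2-\mu}\Bigr)^2\le1-\frac{r+\E[\AX(f)]}{r+\E[\AP(\theta f)]}\le\delta.
\end{equation}
Hence $\mu\le s^*(\delta)$, and $s\le(1+\varepsilon)\mu$ gives the bound.

For the converse, apply Lemma~\ref{lem:two} with $p=2\sqrt{c/\lambda}$, $g=p/2$,
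$f=(1+\sqrt\delta)p/2$, and $s=2-p/f=s^*(\delta)$.
\end{proof}

\begin{proof}[\bf\sffamily Proof of Lemma~\ref{lem:cap}]
Let $g\defeq\sqrt{2c/\lambda}$, and assume $\fmax\ge g$. By (E2),
$\lambda g^2\,\PR(p>2g)\le c$, so $\PR(p\le2g)\ge1/2$. Let $\ell'$ be the total depth of the
pools that charge less than $2g$. When $p\le2g$ we have $Q\le2g\ell'$. Thus $2g\ell'\ge q$,
where $q>0$ is the smallest median of $Q$. Every order satisfies $Q\ge\ell'(p-2g)$, so
$p\le Z\defeq2g(1+Q/q)$. Now (E3) gives $r\le\lambda\E[Z^2\I{Z>f}]$. Since
$\E[Z^2]<\infty$, we can choose $F\ge g$ so that this fails for all $f>F$.
\end{proof}

\begin{proof}[\bf\sffamily Proof of Corollary~\ref{cor:fast}]
Let $\alpha\defeq\AP(f_\circ)/r=(1+o(1))\,\sigma^2b/(8rf_\circ)$. We must show that the
supremum is $(2+o(1))\sqrt\alpha$.

\emph{Upper bound.} Here $\mu=s$. Lemma~\ref{lem:markup} gives $m\le f$, so (E3) gives
$\lambda f^2\ge r$, that is, $f\ge f_\circ$. The formula for $\AP$ shows that
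$\AP(\theta f_\circ)\le\AP(f_\circ)/\theta$. By \eqref{eq:key},
$s^2/4\le\AP(\theta f_\circ)/r\le\alpha/(1-s/2)$. Thus $s^2\le8\alpha\to0$, and substituting
this back gives $s\le(2+o(1))\sqrt\alpha$, uniformly in the law of $Q$.

\emph{Lower bound.} Let $p$ be the minimum of $h+(r+\AP(h))/(\lambda h)$ over
$h\in(0,\fmax]$, and let $g$ attain it. Then $g<p$, and condition (a) of
Lemma~\ref{lem:two} holds. Taking $h=f_\circ$ shows that $p\le(2+\alpha)f_\circ$. Since
$g+f_\circ^2/g\le p$, we have $g\to f_\circ$. Also $p\ge2f_\circ+\AP(g)/(\lambda g)$, and
$\AP(g)/\AP(f_\circ)\to1$. Therefore
\[
  p=\bigl(2+\alpha+o(\alpha)\bigr)f_\circ,\qquad \lambda p^2/4=r\bigl(1+\alpha+o(\alpha)\bigr),
\]
and $p<\fmax$ for small $\Delta t$. On $[f_\circ,\fmax]$, both $\AX$ and $\AX'$ are
exponentially small in $1/b$, and hence are $o(\alpha)$. So (b) has a solution
$f\in(p/2,p)$, and
\[
  (f-p/2)^2=p^2/4-(r+\AX(f))/\lambda=(1+o(1))\,\alpha f_\circ^2.
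\]
Define $s$ by (c). Then $s=(2f-p+\AX'(f)/\lambda)/f=(2+o(1))\sqrt\alpha$, which lies in
$(0,1)$ for small $\Delta t$. The function $\AX$ is a positive combination of exponentials,
so it is convex, and Lemma~\ref{lem:two} applies.
\end{proof}

\begin{proof}[\bf\sffamily Proof of Theorem~\ref{th:peg}, part 1]
Take any outcome satisfying (E1) and (E2), and let
$\bar p\defeq2\sqrt{c/(\lambda\pi_{\min})}$. Applying (E2) to the fixed fee $\bar p/2$ gives
$p\le\bar p$ in every state. Since $p_\phi\ge Q/\ell$, a small fee earns the manager positive
revenue. Hence $0<f<p<\fmax$ in every state.

Call a state \emph{full} if $p$ exceeds the fee of every fixed-fee pool that is present. In
a full state all pools trade, so $p_\phi=p+\mu(\phi-f)$ for $\phi$ near $f$. The first order
condition is then
\begin{equation}\label{eq:foc}
  p=(2-\mu)f.
\end{equation}
Thus the peg $\theta^*\defeq1-\mu/2$ charges $p/2$ in full states, and earns
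$\lambda p^2/4$ there. It earns a positive amount in every other state, since
$0<\theta^*f<p$.

Suppose that a fixed-fee pool is present, and let $g$ be the highest fixed fee. That pool
earns nothing outside full states. In full states it earns at most $\lambda p^2/4$, with
equality only if $p=2g$. By (E2), its expected revenue is $c$, and that of the peg
$\theta^*$ is at most $c$. So every state is full and $p\equiv2g$. Then $f$ is constant by
\eqref{eq:foc}, and $Q$ is constant by \eqref{eq:clear}, a contradiction.

All passive pools are therefore pegged, and \eqref{eq:foc} holds in all states. At least one
is present, since otherwise $\mu=1$ and $p=f$. A peg $\theta$ earns
$\lambda\theta(2-\mu-\theta)\E[f^2]$, which is maximized only at $\theta^*$. So every passive
pool has peg $\theta^*$, and $\lambda\E[p^2]/4=c$. The definition of $\mu$ now reads
$\mu=s+(1-s)(1-\mu/2)$, so $\mu=2/(3-s)$. The manager's revenue is
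\[
  \lambda\E[f(p-f)]=c\,\frac{4(1-\mu)}{(2-\mu)^2}=c\Bigl(1-\frac1{(2-s)^2}\Bigr),
\]
and its profit per dollar is $c\bigl(\delta-(2-s)^{-2}\bigr)$. If $\delta\le1/4$, this is
negative for every $s>0$. If $\delta>1/4$, it is zero exactly at
$s=2-1/\sqrt\delta\in(0,1)$.

It remains to construct the outcomes. Given $s\in(0,1)$, let $\mu=2/(3-s)$, and give share
$1-s$ to one pool with peg $1-\mu/2$. Then $(p_\phi-\phi)^+=(Q/\ell-(1-\mu)\phi)^+$. The
manager's unconstrained optimum and the resulting premium are
\[
  f=\frac{Q}{2(1-\mu)\ell},\qquad p=(2-\mu)f=\frac{2-s}{1-s}\cdot\frac{Q}{\ell}.
\]
Choose $\ell$ so that $\lambda\E[p^2]/4=c$. Then $f<p\le\bar p<\fmax$, so (E1) holds. The
pegged pool earns $c$, and no fee rule earns more than $\lambda\E[p^2]/4$, so (E2) holds.
Finally, $\ell_0=s\ell$ is proportional to $s(2-s)/(1-s)$, which takes every positive value.
Hence every positive rent is covered.
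\end{proof}

\begin{proof}[\bf\sffamily Proof of Theorem~\ref{th:peg}, part 2]
Suppose that viable outcomes exist along a sequence $\Delta t\to0$. On fees bounded away
from zero, $\AP$, $\AX$, and $\AX'$ tend to zero uniformly. Applying (E2) to the fixed fee
$\sqrt{r/(\lambda\pi_{\min})}$ shows that eventually $p<\fmax$ in every state.

Every pool earns at least $r$ per dollar, and fees are at most $1$. Summing over pools gives
$r\ell\le\lambda\E[Q]$. So $\ell$ is bounded, and $p_\phi\ge Q/\ell\ge q$ for a constant
$q>0$. Comparing $f$ with $\phi=q/2$ in (E1) gives
\begin{equation}\label{eq:floor}
  f(p-f)^+\ge q^2/4-o(1)\quad\text{in every state}.
\end{equation}
Thus $f<p<\fmax$, and $f$ is bounded away from zero. It follows that $\delta\to0$, and
$\mu\to0$ by \eqref{eq:key}.

A pegged pool that is present has $\lambda\theta\ge r$. The managed and pegged pools
therefore have total share $O(\mu)$, so a fixed-fee pool is present. Let $g$ be the highest
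fixed fee, and define full states as in part 1. In a full state the first order condition is
$\lambda(p-(2-\mu)f)=\AX'(f)=o(1)$, so $f(p-f)=p^2/4-o(1)$. Applying (E2) to the peg
$\theta=1$ and to $g$ gives
\[
  \E\bigl[f(p-f)-g(p-g)^+\bigr]\le o(1).
\]
The integrand is $(p/2-g)^2-o(1)$ in full states. In the others it is at least $q^2/4-o(1)$,
by \eqref{eq:floor}. So eventually every state is full, and $p=2g+o(1)$. By
\eqref{eq:clear}, $Q/\ell$ then equals $p-\mu f$ less a term that does not depend on the
state. Its variation across states tends to zero. This is impossible, because $Q$ is
nonconstant and $\ell$ is bounded.
\end{proof}

\begin{proof}[\bf\sffamily Proof of Theorem~\ref{th:tax}]
Write $d\defeq\sqrt\delta$, and note that $s^*(\delta)=1-1/\kappa$.

\emph{Upper bound.} Suppose that $T$ guarantees $s>s^*(\delta)$. For each $x$, select a
viable outcome with share at least $s$. Let $f_x$ be its fee, and let $y_x\defeq p-f_x$. By
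(E1), $T(f_x)$ is finite. Applying (E2) to the fee $x$ gives $p\le2x$, and (E3) gives
$f_xy_x\ge(1-d^2)x^2$. Hence $f_x(2x-f_x)\ge(1-d^2)x^2$, and so
\begin{equation}\label{eq:band}
  (1-d)x\le f_x\le(1+d)x,\qquad y_x\ge(1-d)x.
\end{equation}
By \eqref{eq:pass}, the manager in $M_x$ declines a fee $\phi>f_x$ only if
\begin{equation}\label{eq:ic}
  T(\phi)-T(f_x)\ge\frac{c}{x^2}\,(\phi-f_x)\bigl(y_x-(1-s)\phi\bigr).
\end{equation}

Restrict $x$ to a geometric grid from $x_0$ to $Bx_0$, with ratio $\rho$ so close to $1$
that $\eta\defeq1-d-(1-s)(1+d)\rho>0$. We build a decreasing sequence of fees, starting from
$\phi_0=f_{Bx_0}$. Given $\phi_j$, let $x$ be the largest grid point with $f_x<\phi_j$, and
set $\phi_{j+1}=f_x$. If there is no such point, stop and set $J=j$.

At each step, $\rho x$ is also a grid point, because $f_{Bx_0}\ge\phi_j$. By the choice of
$x$, $\phi_j\le f_{\rho x}\le(1+d)\rho x$. So \eqref{eq:band} and \eqref{eq:ic} give
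\[
  T(\phi_j)-T(\phi_{j+1})\ge c\eta\,\frac{\phi_j-\phi_{j+1}}{x}
  \ge c\eta(1-d)\,\frac{\phi_j-\phi_{j+1}}{\phi_{j+1}}
  \ge c\eta(1-d)\log\frac{\phi_j}{\phi_{j+1}}.
\]
The sequence ends with $\phi_J\le f_{x_0}$, so $\phi_0/\phi_J\ge B/\kappa$. The manager in
$M_{Bx_0}$ has revenue at most $\lambda p^2/4\le c$, and could choose $\phi_J$. Hence
\[
  c\ge T(\phi_0)-T(\phi_J)\ge c\eta(1-d)\log(B/\kappa).
\]
As $\rho\downarrow1$, $\eta\to(1+d)(s-s^*(\delta))$. This gives the upper bound.

\emph{Lower bound.} Let $k\defeq1/(3+\log B)$ and
$s\defeq1-(1-k)/\kappa=s^*(\delta)+k/\kappa$. Define
\[
  T(\phi)\defeq k(1-\delta)c\,\log\max\Bigl\{1,\frac{\phi}{(1+d)x_0}\Bigr\}.
\]
In $M_x$, take the outcome of Lemma~\ref{lem:two} with $p=2x$, $g=x$, and $f=(1+d)x$.
Condition (E2) holds, and (E3) holds with equality. Also $T(f)<c$, so the rest of the rent
is positive.

To verify (E1), write $\phi=uf$ and $t=u-1$. By \eqref{eq:resid}, the manager's gain from
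moving to $\phi$, divided by $(1-\delta)c$, is at most
\[
  G(u)\defeq u\bigl(1-(1-k)t\bigr)^+-1-k\log\max\{u,\,x_0/x\}.
\]
If the positive part vanishes, then $u>1$ and $G(u)<0$. Otherwise
\[
  G(u)\le-t^2+k\,(t+t^2-\log u),\qquad G(u)\le-t^2+k\,(t+t^2+\log B).
\]
For $u\ge1/2$ we have $\log u\ge t-t^2$, so $G(u)\le(2k-1)t^2\le0$. For $0<u<1/2$, put
$v\defeq\log(1/u)$. Since $t+t^2\le0$,
\[
  G(u)\le-(1-u)^2+\frac{\min\{v,\log B\}}{3+\log B}\le-(1-u)^2+\frac{v}{3+v}.
\]
The right side is negative, because $vu(2-u)\le2/e<3/4\le3(1-u)^2$. Finally,
$G(0)\le-1+k\log B<0$. So (E1) holds in every $M_x$.
\end{proof}

\end{document}
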